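\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Sine}{\mathrm{Sine}_\beta}

\begin{document}

\title{Universality of Level Statistics for Polynomial Hamiltonians in Smooth non-Gaussian Multi-Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Hamiltonians $H=P(X_1,\dots,X_n)$, where $P$ is a fixed self-adjoint noncommutative polynomial with scalar or matrix coefficients. The $X_r$ are real symmetric or complex Hermitian $N\times N$ matrices with joint density proportional to $\exp(-\beta NW/2)$, and $P$ is real in the real case. We assume that the Hessian of $W$ is bounded, and that the matrices and the gradient of $W$ stay bounded in norm with probability tending to one. No independence, invariance, convexity or weak coupling is needed. We prove that every limiting level distribution is absolutely continuous apart from finitely many atoms. If $P-E$ does not factor for almost all $E$, the local level statistics are those of the Gaussian ensemble, rescaled by the limiting density, at all energies outside a set of vanishing measure. In the complex case we determine the statistics, in the same sense, for every nonconstant scalar polynomial. Given the limiting densities, they are those of a finite superposition of independent Wigner--Dyson sequences.
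\end{abstract}

\maketitle

A random matrix is a useful model of a complex Hamiltonian only if its predictions do not depend on the probability law that is chosen. The mean level density does depend on that law. The correlations of neighbouring levels are expected to be fixed by symmetry alone \cite{Mehta}. They are computed in the Gaussian ensembles, which have independent matrix elements and are invariant under changes of basis. A physical Hamiltonian need have neither property. It is usually assembled from sums, products and blocks of several operators that fluctuate together, as is the Dirac operator in a matrix model of gauge fields. One would like to know which constructions of this kind give Wigner--Dyson statistics, and whether the answer depends on the interaction between the constituents.

For one matrix with density $\exp(-N\tr V(H))$, independence of $V$ was derived by Br\'ezin and Zee \cite{BZ} for the unitary two-point function, and by Hackenbroich and Weidenm\"uller \cite{HW} for general local correlations in all three symmetry classes. Rigorous theorems now exist for these ensembles \cite{invariant} and for independent or weakly correlated entries \cite{Wigner}. Less is known for several matrices. Figalli and Guionnet \cite{FG} treated weakly coupled models, and polynomials in Gaussian matrices that are close to $X_1$. Che and Landon \cite{CL} treated the sum of two matrices in random relative position. Recently, bulk universality was proved for noncomposite polynomials in Wigner matrices \cite{polyW}, by means of the characterization of the sine process due to Bourgade and Huang \cite{BH}. These proofs rest on an explicit eigenvalue density, a small parameter, or a closed equation for the resolvent. A strongly coupled model offers none of these in general. Even for the mean level distribution of a polynomial in such a model, the general results known to us give only absence of atoms \cite{MSW} and H\"older continuity \cite{BM}.

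Here we prove universality for polynomial Hamiltonians at arbitrary coupling, provided that the joint law is smooth and confining in the sense of assumption (A) below. The condition on the Hamiltonian is algebraic: $P-E$ should not factor. The result holds at fixed energy, outside a set of energies whose measure tends to zero. It does not contain Ref.~\cite{polyW}, which needs no smoothness assumption of our kind and excludes only finitely many bulk energies. The role of noncompositeness appears already there, and we too finish with the theorem of Ref.~\cite{BH}. The main new step takes the place of a local law. We show that the motion generated by an irreducible $P$ is ergodic on almost every energy shell at $N=\infty$. This statement, with no rate of convergence, then suffices to close the loop equations on the scale of the level spacing.

Let $X=(X_1,\dots,X_n)$ consist of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of dimension $N$. Gradients and Hessians refer to the scalar product $\sum_r\tr X_rX_r'$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\langle\cdot\rangle$ for the ensemble average. Throughout we make the following assumption.

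\medskip\noindent
(A) There are constants $K_0<K_1$ and $K$ such that, on $\Omega=\{\max_r\|X_r\|<K_1\}$, the law of $X$ has the density
\begin{equation}
Z^{-1}\exp\{-\tfrac{\beta}{2}NW(X)\},\qquad W\in C^2(\Omega),\qquad \|\mathrm{Hess}\,W\|\le K .
\end{equation}
Moreover, with $\xi_r=\nabla_{X_r}W$, the event that $\|X_r\|\le K_0$ and $\|\xi_r\|\le K$ for all $r$ has probability tending to one.

\medskip
The function $W$ may depend on $N$ in any way. If $W=\tr V(X)$ for a fixed polynomial $V$, which may also contain bounded external matrices, the bounds on $\xi_r$ and on the Hessian are automatic. Then (A) says only that the matrices remain bounded; see Ref.~\cite{GMS} for confinement without convexity. The ensembles of Ref.~\cite{HW} have this form with $n=1$. Another example is $W=\frac12\sum_r\tr X_r^2+W_1$, with $\|\nabla_{X_r}W_1\|$ and $\|\mathrm{Hess}\,W_1\|$ bounded by arbitrarily large constants. Here the norm bound follows by comparing the Langevin equation with the Gaussian one driven by the same noise.

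Let $\F=\mathbb C\langle x_1,\dots,x_n\rangle$ be the algebra of polynomials in noncommuting self-adjoint variables. Fix a nonconstant $k\times k$ matrix $P=P^*$ over $\F$, with real coefficients if $\beta=1$. The Hamiltonian $H=P(X)$ has eigenvalues $\lambda_1\le\dots\le\lambda_{kN}$, and we put
\begin{equation}
\mu_N=\frac1N\sum_j\delta_{\lambda_j},\qquad \Xi_{N,E}=\sum_j\delta_{N(\lambda_j-E)} .
\end{equation}
Configurations of points carry the vague topology. We denote by $\Sine(\rho)$ the bulk limit of the Gaussian orthogonal or unitary ensemble with mean density $\rho$. For $\rho=0$ it is the empty configuration.

We call $P$ \emph{irreducible} if, for almost every real $E$, each factorization $P-E=QR$ into $k\times k$ matrices over $\F$ has a factor that is invertible over $\F$. A scalar $P$ is \emph{composite} if $P=q(P_0)$ with $P_0\in\F$ and a polynomial $q$ of degree at least two. By Vol\v{c}i\v{c}'s theorem \cite{Volcic}, $P-E$ factors for only finitely many $E$ unless $P$ is composite. Thus every noncomposite scalar polynomial is irreducible. So is $\sum_rA_rx_r$ for Hermitian matrices $A_r$ without a common invariant subspace \cite{HKV}, for example the Dirac operator formed with the three Pauli matrices.

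\medskip\noindent
\textbf{Theorem 1.} \emph{Assume (A), and let $\mu_N$ converge in law to a possibly random measure $\mu$.}

\emph{(i) There is a finite set $\Sigma$, depending only on $P$, outside which $\mu$ almost surely has a density $\rho$. If $k=1$, then $\mu(\Sigma)=0$.}

\emph{(ii) If $P$ is irreducible, then for every bounded interval $I$ and every bounded continuous function $\Phi$ of a configuration,}
\begin{equation}
\lim_{N\to\infty}\int_I\big|\langle\Phi(\Xi_{N,E})\rangle-\langle\Phi(\Sine(\rho(E)))\rangle\big|\,dE=0 .
\label{main}
\end{equation}

\medskip
If $\mu$ is random, as it can be when phases coexist, the second average includes the law of $\rho(E)$. Convergence of $\mu_N$ is no real restriction, since by (A) it holds along a subsequence of any subsequence.

\medskip\noindent
\textbf{Theorem 2.} \emph{Assume (A), and let $k=1$. Let $P=q(P_0)$, where $q$ is a real polynomial and $P_0$ is self-adjoint, noncomposite, and real if $\beta=1$. For $\beta=2$ every $P$ has this form. Suppose that the level distribution of $P_0(X)$ converges in law, and let $\rho_0$ be the density of the limit. Then Eq.~(\ref{main}) holds with $\Sine(\rho(E))$ replaced by the superposition of the processes}
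\begin{equation}
\Sine\big(\rho_0(y)/|q'(y)|\big),\qquad y\in\mathbb R,\quad q(y)=E,
\end{equation}
\emph{which are independent given $\rho_0$.}

\medskip
For spacing ratios the level density drops out, and no subsequence is needed.

\medskip\noindent
\textbf{Corollary.} \emph{Assume (A), and let $P$ be scalar and noncomposite. Let $f$ be a bounded function on $[0,\infty)^d$ that is continuous and homogeneous of degree zero on $(0,\infty)^d$. Then $N^{-1}\sum_{j\le N-d}f(\lambda_{j+1}-\lambda_j,\dots,\lambda_{j+d}-\lambda_{j+d-1})$ converges in probability to the mean of $f$ per level in $\Sine(1)$.}

\medskip
The law of $X$ enters the proof only through integration by parts. The letter $c$ denotes constants independent of $N$, and $\tau_N=N^{-1}\tr$, also for block matrices. Fix $r$. Let $e_\alpha$ be an orthonormal basis of the real symmetric or Hermitian matrices, and let $\partial_\alpha$ be the derivative along $e_\alpha$ in the variable $X_r$. For a function $Y(X)$ whose values are complex $N\times N$ matrices, put
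\begin{equation}
\delta(Y)=\tau_N(\xi_rY)-\frac{2}{\beta N^2}\sum_\alpha\tr(e_\alpha\partial_\alpha Y).
\end{equation}
If $Y$ is Lipschitz with compact support in $\Omega$, then
\begin{equation}
\langle\delta(Y)\rangle=0,\qquad
\langle|\delta(Y)|^2\rangle\le c\,\Big\langle N^{-3}\|Y\|_2^2+N^{-4}\sum_\alpha\|\partial_\alpha Y\|_2^2\Big\rangle .
\label{ibp}
\end{equation}
Indeed, let $y_\alpha=\tr e_\alpha Y$ and $U=\beta NW/2$. Two integrations by parts show that the mean square of $\sum_\alpha(y_\alpha\partial_\alpha U-\partial_\alpha y_\alpha)$ is $\sum_{\alpha,\alpha'}\langle y_\alpha\bar y_{\alpha'}\partial_\alpha\partial_{\alpha'}U+\partial_{\alpha'}y_\alpha\,\partial_\alpha\bar y_{\alpha'}\rangle$.

We multiply all fields $Y$ by a cutoff $\theta(X)\in[0,1]$. It equals one on the event in (A), and it vanishes unless $\|X_r\|\le(K_0+K_1)/2$ and $\|\xi_r\|\le K+1$ for all $r$. By the Hessian bound its Lipschitz constant can be taken independent of $N$. On its support, every fixed polynomial in $X$ and $\xi$ has bounded norm, and its derivative is bounded as a map between Hilbert--Schmidt spaces.

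By a row or a column we mean a $1\times k$ or $k\times1$ matrix over $\F$. The derivative of $H$ is a finite sum $\partial_\alpha H=\sum Be_\alpha C$, with columns $B$ and rows $C$ of degree less than $\deg P$, real if $\beta=1$. We write $\partial_rP=\sum B\otimes C$. Unlabelled sums containing $B$ and $C$ run over these terms. Self-adjointness gives
\begin{equation}
\sum B\otimes C=\sum C^*\otimes B^* .
\label{sa}
\end{equation}
For a row $u$ and a column $v$ we write in the same way $\partial_ru=\sum u_1\otimes u_2$ and $\partial_rv=\sum v_1\otimes v_2$, where $u_1,v_2\in\F$. We define
\begin{equation}
u'=\sum\tau_N(u_1)\,u_2,\qquad v'=\sum v_1\,\tau_N(v_2),\qquad D=v\xi_ru-vu'-v'u .
\label{defD}
\end{equation}
Let $G=G(z)=(H-z)^{-1}$ and $\kappa=2/\beta-1$. From
$(2/\beta)\sum_\alpha\tr(e_\alpha Ae_\alpha A')=\tr A\tr A'+\kappa\tr(A^TA')$ we obtain, on the support of $\theta$,
\begin{align}
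\delta(uGv)={}&\tau_N(DG)+\sum\tau_N(BuG)\,\tau_N(vCG)\nonumber\\
&+\kappa N^{-2}\sum\tr\big((uGB)^TCGv\big)+O(N^{-1}\tau_N|G|),
\label{exact}
\end{align}
uniformly in $z\notin\mathbb R$. We shall use this identity first at fixed $z$ and later at distance $1/N$ from the real axis.

It suffices to prove the theorems along a further subsequence of any given subsequence. Let $\B$ be the algebra of polynomials in the symbols $x_r$ and $\xi_r$. By compactness and Skorokhod's representation we may assume that, almost surely, the bounds in (A) hold for large $N$ and $\tau_N(a)\to\tau(a)$ for all $a\in\B$. The limit $\tau$ is a random tracial state, and in its Hilbert-space representation $x_r$ and $\xi_r$ are bounded self-adjoint operators. We extend $\tau$ to $k\times k$ matrices by summing the diagonal entries. Then $\mu$ is the spectral distribution of $h=P(x)$.

In limiting expressions $G(z)$ means $(h-z)^{-1}$, and $\tau$ replaces $\tau_N$ in Eq.~(\ref{defD}). For $a,S\in M_k(\B)$ put $M_z(a)=\tau(aG(z))$ and $M_{z,z'}(a)=\tau(aG(z)SG(z'))$. Almost surely, for all $r,u,v,S$ and all nonreal $z,z'$,
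\begin{gather}
M_z(D)+\sum M_z(Bu)M_z(vC)=0,\label{sd1}\\
\Big|M_{z,z'}(D)+\sum M_z(Bu)M_{z,z'}(vC)+\sum M_{z,z'}(Bu)M_{z'}(vC)\Big|
\le c\,\tau|G(z)|\;\tau|G(z')|,\label{sd2}
\end{gather}
with $c$ independent of $z$ and $z'$.

To see this, apply Eq.~(\ref{ibp}) to $\theta uG(z)v$ and to $\theta uG(z)SG(z')v$. At fixed $z,z'$ its right side is $O(N^{-2})$, and the terms with $\kappa$ are $O(N^{-1})$. For the second field there remains the term in which $S$ is differentiated. Expand both resolvents in the eigenvectors $\psi_j$ of $H$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum_\alpha(\psi_l^*ve_\alpha u\psi_j)(\psi_j^*\,\partial_\alpha S\,\psi_l)\Big|\le c
\]
for all $j,l$, so that term is at most $c\,\tau_N|G(z)|\,\tau_N|G(z')|$. This proves both relations for monomials and countably many $z,z'$. Linearity and continuity give the rest. Until the loop equations are derived we fix one realization of the whole sequence.

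We begin with the level density. For $a\in M_k(\B)$ there is a bounded function $\lambda\mapsto\tau_\lambda(a)$ such that $\tau(af(h))=\int f(\lambda)\tau_\lambda(a)\,\mu(d\lambda)$ for all bounded $f$. It is the microcanonical average of $a$. Since $\B$ has a countable basis, $\tau_\lambda$ is, for $\mu$-almost every $\lambda$, a state on $M_k(\B)$ that vanishes on all products $a(P-\lambda)$. For a state $\varphi$ on $M_k(\F)$ define
\begin{equation}
\gamma_r(u,v)=\sum\varphi(Bu)\,\varphi(vC).
\label{gamma}
\end{equation}
Let $\Sigma$ be the set of real $\lambda$ for which some state vanishes on all $a(P-\lambda)$ and has $\gamma_r(u,v)=0$ for all $r,u,v$.

The set $\Sigma$ is finite. Given such a state, equip the rows with the scalar product $\varphi(u^*\tilde u)$ and divide by its null space. Compress left multiplication by $x_r$ to the classes of rows of degree at most $\deg P$. This gives Hermitian matrices $\hat X_r$ whose dimension is bounded in terms of $P$. The classes of the $k$ unit rows form a unit block vector $\psi$, and $u(\hat X)\psi$ is the class of $u$ whenever $\deg u\le\deg P$. Hence $P(\hat X)\psi=\lambda\psi$. The gradient of $\psi^*P(\hat X)\psi$ in $\hat X_r$ is $\sum(C\psi)(B^*\psi)^*$, whose matrix elements are the numbers $\gamma_r(u,v)=0$. So $\lambda$ is a critical value of the polynomial function $\psi^*P(\hat X)\psi$ on the product of a vector space and a sphere. These values form a semialgebraic set, which has measure zero by Sard's theorem and is therefore finite.

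Let $\mu_s$ be the singular part of $\mu$. At $\mu_s$-almost every $\lambda$ we have $|M_{\lambda+i\eta}(1)|\to\infty$ as $\eta\downarrow0$. Poltoratski's theorem \cite{Polt} states that, for $f\in L^1(\mu)$, the ratio of the Stieltjes transforms of $f\mu$ and $\mu$ at $\lambda+i\eta$ tends to $f(\lambda)$ for $\mu_s$-almost every $\lambda$. Divide Eq.~(\ref{sd1}) by $M_z(1)^2$ and take this limit. We find that all $\gamma_r(u,v)$ vanish in the state $\tau_\lambda$. Hence $\mu_s$ is carried by $\Sigma$.

Equation (\ref{ibp}) with polynomial fields also gives $\tau(\xi_rw)=(\tau\otimes\tau)(\partial_rw)$ for all $w\in\F$ and all $r$. Under these relations, no nonconstant self-adjoint scalar polynomial in the $x_r$ has an atom in its distribution \cite{MSW}. This completes the proof of Theorem 1(i).

We shall need two classical facts about the Stieltjes transform of a finite complex measure \cite{CMR}. First, its boundary values exist almost everywhere, and their jump is $2\pi i$ times the density. Thus, for almost every $E$ with $\rho(E)>0$, the functionals $M_E^\pm=M_{E\pm i0}$ satisfy
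\begin{equation}
M_E^+-M_E^-=2\pi i\rho(E)\,\tau_E .
\label{jump}
\end{equation}
Second, on every horizontal line, including the boundary, the set where the transform exceeds $t$ in modulus has length at most $c/t$ times the total variation. We call this the weak-type bound.

From here on $P$ is irreducible, and we turn to ergodicity. Left and right multiplication by $h$ are commuting self-adjoint operators for the scalar product $\tau(a^*b)$. Hence there are finite complex measures $\nu_{a,S}$ on $\mathbb R^2$ with
\begin{equation}
\tau\big(af_1(h)Sf_2(h)\big)=\int f_1(\lambda)f_2(\lambda')\,d\nu_{a,S}(\lambda,\lambda').
\end{equation}
By the Cauchy--Schwarz inequality, both marginals of $|\nu_{a,S}|$ are at most $\|a\|\|S\|\mu$. The positive measure $\nu_{a,a^*}$ is the weak limit of $N^{-1}\sum_{j,l}|a_{lj}|^2\delta_{(\lambda_j,\lambda_l)}$, where $a_{lj}=\psi_l^*a\psi_j$.

Let $J$ be a compact interval and $g:J\to\mathbb R$ a smooth map with $g'\ne0$, such that $J$ and $g(J)$ avoid $\Sigma$. Theorem 1 needs only $g(E)=E$; other maps are used for Theorem 2. Put $E'=g(E)$ and $\epsilon=\operatorname{sign}g'$. Fix $S$, restrict $\nu_{a,S}$ to the graph of $g$, and let $\omega_E(a)$ be the Lebesgue density of its first marginal. For almost every $E\in J$, the functional $\omega=\omega_E$ is linear, it vanishes unless $\rho(E)\rho(E')>0$, and
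\begin{equation}
\omega\big(a(P-E)\big)=\omega\big((P-E')a\big)=0 .
\label{shell}
\end{equation}
For $S=1$ and $g(E)=E$ it equals $\rho(E)\tau_E$.

Take $z=E\pm i\eta$ and $z'=E'\mp i\eta g'(E)$. For either sign,
\begin{equation}
\frac{\eta g'(E)}{\pi}\,M_{z,z'}(a)\longrightarrow\omega_E(a)\qquad\text{in }L^1(J,dE)\text{ as }\eta\downarrow0 .
\label{poisson}
\end{equation}
Indeed, the kernel $\eta g'(E)/[\pi(\lambda-z)(\lambda'-z')]$ is bounded in $L^1(J,dE)$, uniformly in $\lambda,\lambda',\eta$. Off the graph it tends to zero in $L^1$. On the graph, the substitution $E=\lambda+\eta t$ shows that it differs by $o(1)$ in $L^1$ from the Poisson kernel centred at $\lambda$. Dominated convergence gives Eq.~(\ref{poisson}).

Both $\eta^{1/2}\tau|G(z)|$ and $\eta^{1/2}\tau|G(z')|$ also tend to zero in $L^1(J)$. Along a suitable sequence of values of $\eta$, Eq.~(\ref{sd2}) therefore gives, for almost every $E$,
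\begin{equation}
\omega(D)+\sum M_E^\pm(Bu)\,\omega(vC)+\sum\omega(Bu)\,M_{E'}^{\mp\epsilon}(vC)=0 .
\label{star}
\end{equation}
When the two equations are subtracted, the term containing $\xi_r$ drops out. If $\rho(E)\rho(E')>0$, Eq.~(\ref{jump}) yields
\begin{equation}
\rho(E)\sum\tau_E(Bu)\,\omega(vC)=\epsilon\rho(E')\sum\omega(Bu)\,\tau_{E'}(vC).
\label{dagger}
\end{equation}

The next two lemmas solve these equations. The rows form the free left module $\F^k$. We use Cohn's theorem that every submodule of a free $\F$-module is free, with a well-defined rank \cite{Cohn}. Write $P_E=P-E$. For almost every $E$ the following holds:
\begin{equation}
\parbox{0.84\textwidth}{A submodule of $\F^k$ containing the rows of $P_E$ has rank at least $k$. If its rank is $k$, then either it is $\F^k$ or those rows are a basis of it.}
\label{max}
\end{equation}
Indeed, if the rank is finite, then $P_E=QR$, where the rows of $R$ are a basis. The constant term of $P_E$ is invertible for almost every $E$, so $R$ has at least $k$ rows. If it has exactly $k$, then $Q$ or $R$ is invertible.

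Let $L_E$ be the set of rows with $\tau_E(u^*u)=0$. These are the relations obeyed by the eigenfunctions at energy $E$. By the Cauchy--Schwarz inequality, $u\in L_E$ implies $\tau_E(vu)=0$ for all columns $v$, even for those with entries in $\B$. Hence $L_E$ is a proper submodule, and it contains the rows of $P_E$. The first lemma says that the eigenvalue equation generates all relations.

\medskip\noindent
\textbf{Lemma 1.} \emph{For almost every $E$ with $\rho(E)>0$, the rows of $P_E$ are a basis of $L_E$. Moreover, $\F^k/L_E$ is generated as a module by the classes of the rows}
\begin{equation}
\Gamma_r(u)=\sum\tau_E(Bu)\,C,\qquad u\in\F^k,\quad 1\le r\le n .
\end{equation}

\noindent
\emph{Proof.} Write $L=L_E$ and $M=M_E^+$. Use Eq.~(\ref{star}) with $\omega=\rho(E)\tau_E$ and $u\in L$. The values of $\omega$ on $v\xi_ru$, $v'u$ and $Bu$ vanish. Since $v$ is arbitrary,
\begin{equation}
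u'\equiv\sum M(Bu)\,C\pmod L\qquad(u\in L).
\label{cong}
\end{equation}
Let $\ell:\F^k\to\F$ be any $\mathbb C$-linear map that vanishes on $L$. We claim that
\begin{equation}
\sum\tau\big(u_1\,\ell(u_2)\big)=\sum M\big(B\,\ell(C)\,u\big)\qquad(u\in L).
\label{trace}
\end{equation}
Only finitely many arguments of $\ell$ occur, so we may assume $\ell(y)=\phi(y)w$, with $w\in\F$ and a linear functional $\phi$ vanishing on $L$. Apply $\phi$ to Eq.~(\ref{cong}) for the row $wu$. Since $(wu)'\equiv\sum\tau(wu_1)u_2$ modulo $L$ and $\tau$ is a trace, Eq.~(\ref{trace}) follows.

We choose $\ell$ by the Schreier--Lewin construction \cite{Lewin}. Let $\sigma$ be a $\mathbb C$-linear projection of $\F^k$ with kernel $L$ that sends constant rows to constant rows. On constant rows it is right multiplication by an idempotent $p\in M_k(\mathbb C)$. The rows of $1-p$ lie in $L$, so that $L=Lp\oplus\F^k(1-p)$. The map $\ell_r(y)=x_r\sigma(y)-\sigma(x_ry)$ takes values in $L$ and vanishes on $L$. For every row $u$,
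\begin{equation}
\sum_r\sum u_1\,\ell_r(u_2)=up-\sigma(u),
\label{tele}
\end{equation}
where the inner sum runs over the terms of $\partial_ru$. For a monomial this is a telescoping sum. Applied to the rows of $P_E$, it gives
\begin{equation}
\sum_r\sum B\,\ell_r(C)=P_E\,p .
\label{teleP}
\end{equation}

Choose a basis $(R_j)$ of $Lp$ and complete it to a basis of $L$ by $k-\tr p$ constant rows in $\F^k(1-p)$. Write $P_Ep=\sum_jQ_jR_j$, with finitely many nonzero columns $Q_j$. In Eq.~(\ref{trace}) take $u=R_j$, let $\ell(y)$ be the coefficient of $R_j$ in $\ell_r(y)$, and sum over $r$. Since $R_jp=R_j$, Eqs.~(\ref{tele}) and (\ref{teleP}) give
\[
1=M(Q_jR_j)\qquad\text{for every }j .
\]
The basis is therefore finite, and the number of its elements is
\[
M(P_E\,p)=\lim_{\eta\downarrow0}\big[\tau(p)+i\eta M_{E+i\eta}(p)\big]=\tr p .
\]
Thus $L$ has rank $k$, and the first assertion follows from (\ref{max}).

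We can now write $\ell_r(y)=b_r(y)P_E$ and $1-p=AP_E$, where $b_r$ is a linear map into the rows that vanishes on $L$, and $A\in M_k(\F)$. Add $P_E(1-p)$ to Eq.~(\ref{teleP}) and cancel $P_E$ on the right. This gives $1=\sum_r\sum B\,b_r(C)+P_EA$. Taking adjoints and using Eq.~(\ref{sa}), we get
\[
1=\sum_r\sum b_r(B^*)^*\,C+A^*P_E .
\]
The map $B\mapsto b_r(B^*)^*$ is linear and vanishes on $L^*$, which is the null space of the positive form $\tau_E(B\tilde B^*)$. On the finite-dimensional span of the columns $B$ it is therefore a finite sum of maps $B\mapsto\tau_E(Bu)\,v$. So the identity matrix is $A^*P_E$ plus a finite sum of terms $v\,\Gamma_r(u)$. This proves the second assertion. \hfill$\square$

\medskip
Let $\mathcal G$ be the linear span of $M_k(\F)$ and of the matrices $v\xi_ru$. Part (a) of the next lemma says that the long-time average of an observable in $\mathcal G$ equals its microcanonical average.

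\medskip\noindent
\textbf{Lemma 2.} \emph{(a) For $a\in\mathcal G$, the mass of $\nu_{a,a^*}$ on the diagonal over $J$ is $\int_J|\tau_E(a)|^2\rho(E)\,dE$. (b) If $k=1$, $a\in\F$ and $g$ has no fixed point, then $\nu_{a,a^*}$ has no mass on the graph of $g$.}

\medskip\noindent
\emph{Proof.} Take $S=a^*$ and a typical $E$ with $\rho(E)\rho(E')>0$. Consider the rows $y$ for which there is a row $Ty$ with
\[
\omega(vy)=\tau_{E'}(v\,Ty)\qquad\text{for all columns }v .
\]
They form a submodule. It contains $L_E$ by Eq.~(\ref{shell}) and Lemma 1, and it contains every $\Gamma_r(u)$ by Eq.~(\ref{dagger}). By Lemma 1 it is all of $\F^k$. The row $Ty$ is unique modulo $L_{E'}$, so we obtain a module homomorphism $T:\F^k/L_E\to\F^k/L_{E'}$.

Every such homomorphism is zero or bijective. This is a form of Schur's lemma \cite{Cohn}, and we recall the proof. Let $L'\supset L_E$ and $L''\supset L_{E'}$ be the preimages in $\F^k$ of the kernel and of the image. A lift of $T$, added to the inclusion of $L_{E'}$, gives a surjection $\F^k\oplus L_{E'}\to L''$ whose kernel is isomorphic to $L'$. It splits because $L''$ is free. So the ranks of $L'$ and $L''$ add up to $2k$. By (\ref{max}) both equal $k$, and the claim follows.

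Suppose that $E'=E$. By Eq.~(\ref{shell}) the functional $B\mapsto\omega(Bu)$ vanishes on $L_E^*$. On the span of the columns $B$ it therefore has the form $\tau_E(B\tilde u)$, and Eq.~(\ref{dagger}) gives $T\Gamma_r(u)\equiv\Gamma_r(\tilde u)$. The classes of the rows $\Gamma_r(u)$ thus span a nonzero, finite-dimensional, $T$-invariant vector space. Let $t$ be an eigenvalue of $T$ on this space. Then $T-t$ is not injective, so it is zero, and $\omega=t\tau_E$ on $M_k(\F)$. Both $\omega$ and $\tau_E$ obey Eq.~(\ref{star}), which extends this equality to $v\xi_ru$. Finally, $t=\omega(1)=\rho(E)\tau_E(a^*)$. This proves (a).

Suppose that $k=1$, $E'\ne E$ and $T\ne0$. Then $\F/\F P_E$ and $\F/\F P_{E'}$ are isomorphic. Substitute for the $x_r$ matrices $\hat X_r$ of dimension $d$ with commuting indeterminate entries. Over the polynomial ring of these entries, $P(\hat X)-E$ and $P(\hat X)-E'$ then have isomorphic cokernels. Their determinants generate the same Fitting ideal, so they differ by a constant factor. By Amitsur's theorem \cite{Rowen}, any nonzero element of $\F$ has nonzero determinant at $\hat X$ for all large $d$. Applied to the top-degree part of $P$, this shows that the factor is one. Setting $\hat X=0$, we find $(P(0)-E)^d=(P(0)-E')^d$ for all large $d$, which is impossible. Hence $T=0$, and (b) follows. \hfill$\square$

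\medskip
Lemma 2 concerns $N=\infty$, but it controls the microscopic scale at most energies. For fixed nonreal $z,w$ put $\zeta=E+z/N$, $\zeta'=g(E)+w/N$ and $\Delta=\tau_NG(\zeta)-M_E^+(1)$.

\medskip\noindent
\textbf{Lemma 3.} \emph{Let $g(E)=E$, $a,b\in\mathcal G$ and $d\in\{1,2\}$. In Lebesgue measure on $\{E\in J:\rho(E)>0\}$,}
\begin{gather}
\tau_N(aG(\zeta))-M_E^+(a)-\tau_E(a)\Delta\longrightarrow0,\label{one}\\
N^{-1-d}\Big[\tr\big(aG(\zeta)bG(\zeta')^d\big)-\tau_E(a)\tau_E(b)\tr\big(G(\zeta)G(\zeta')^d\big)\Big]\longrightarrow0 .\label{two}
\end{gather}
\emph{In the situation of Lemma 2(b), $N^{-1-d}\tr(aG(\zeta)bG(\zeta')^d)\to0$ in $L^1(J)$.}

\medskip\noindent
\emph{Proof.} Let $J_1$ be a compact interval that avoids $\Sigma$ and contains $J$ in its interior. Given $\varepsilon>0$, choose a polynomial $f$ with $\int_{J_1}|\tau_\lambda(a)-f(\lambda)|^2d\mu\le\varepsilon^2$, and put $a_0=a-f(P)\in\mathcal G$. By Lemma 2(a), $\nu_{a_0,a_0^*}$ has mass at most $\varepsilon^2$ on the diagonal over $J_1$. This set is closed, so weak convergence gives
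\[
\limsup_N\,N^{-1}\sum_{\lambda_j\in J_1}|(a_0)_{jj}|\le c\,\varepsilon .
\]
Let $\chi$ be a continuous cutoff that is supported in $J_1$ and equals one near $J$. Split $\tau_N(a_0G(\zeta))-M_E^+(a_0)$ by inserting $1=\chi+(1-\chi)$, evaluated at $H$ and at $h$. The part with $1-\chi$ tends to zero. The part with $\chi$ consists of Stieltjes transforms of two measures with total variation at most $c\varepsilon+o(1)$. By the weak-type bound it is small in measure.

Next, write $f(P)=f(E)+f_1(P)(P-E)$, and note that $N^{-1}\tau_N|G(\zeta)|\to0$ in $L^1(J)$. It follows that $\tau_N(f(H)G(\zeta))-M_E^+(f(P))-f(E)\Delta\to0$ in measure. Finally, $\Delta$ is bounded in measure by the weak-type bound, and $f(E)-\tau_E(a)$ tends to zero in measure on $\{\rho>0\}\cap J$ as $\varepsilon\to0$. This proves Eq.~(\ref{one}).

For the other assertions we use
\[
N^{-1-d}\big|\tr(aG(\zeta)bG(\zeta')^d)\big|\le\frac cN\sum_{j,l}\frac{|a_{lj}|\,|b_{jl}|}{N|\lambda_j-\zeta|\,|\lambda_l-\zeta'|}.
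\]
The integral of $(N|\lambda_j-\zeta||\lambda_l-\zeta'|)^{-1}$ over $E\in J$ is bounded. It tends to zero uniformly when $(\lambda_j,\lambda_l)$ stays at a positive distance from the graph of $g$. By the Cauchy--Schwarz inequality,
\begin{equation}
\limsup_N\int_JN^{-1-d}\big|\tr(aG(\zeta)bG(\zeta')^d)\big|\,dE\le c\,\big[\nu_{a,a^*}(\text{graph of }g)\big]^{1/2},
\label{graph}
\end{equation}
with $c$ independent of $a$. Together with Lemma 2(b) this gives the last assertion.

For Eq.~(\ref{two}), Eq.~(\ref{graph}) bounds the contribution of $a_0$ by $c\varepsilon$. Since $\|(f(H)-f(E))G(\zeta)\|$ is bounded, replacing $f(H)$ by $f(E)$ costs $O(N^{-1}\tau_N|G(\zeta')|)$. Letting $\varepsilon\to0$, we may therefore replace $a$ by $\tau_E(a)$. The same argument for the pair $(b,1)$ then replaces $b$ by $\tau_E(b)$. \hfill$\square$

\medskip
We now restore the ensemble average and derive the loop equations. Let $E_j=g_j(E)$, $E\in J$, be finitely many smooth functions with nonzero derivatives, whose values are pairwise distinct and avoid $\Sigma$. If there is more than one, we assume $k=1$. Put
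\begin{equation}
m_j(z)=\tau_NG(E_j+z/N),\qquad s(z)=m_1(z)-\operatorname{Re}M_{E_1}^+(1),\qquad\rho=\rho(E_1).
\end{equation}
The function $m_j$ is the Stieltjes transform of $\Xi_{N,E_j}$. Like every Herglotz function, it obeys $|m_j(z)|\le c\,|m_j(w)|$ for $z,w$ in a compact set of nonreal points. Let $F$ be a smooth, compactly supported function of finitely many values $m_j(w)$, $\operatorname{Im}w>0$, with at least one value for each $j$. In derivatives of $F$ we treat $m_j(w)$ and $m_j(\bar w)=\overline{m_j(w)}$ as independent variables. For monomial $u$ and $v$, consider
\[
Y=\theta F\,uG(\zeta)v,\qquad\zeta=E_1+z/N .
\]

On the support of $\theta F$, all resolvents that occur satisfy $\|G\|_2\le cN$, because $\|G(\zeta)\|_2^2=N^2\operatorname{Im}m_1(z)/\operatorname{Im}z$. Consequently $|\nabla F|\le cN$ and $\sum_\alpha\|\partial_\alpha Y\|_2^2\le cN^4$. By Eq.~(\ref{ibp}),
\begin{equation}
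\langle|\delta(Y)|^2\rangle\le c\qquad\text{uniformly in }N\text{ and }E .
\label{L2}
\end{equation}
A smooth function of finitely many moments $\tau_N(a)$ has gradient $O(N^{-1/2})$ on the support of $\theta$. Including it as a factor in $Y$ shows that its correlation with $\delta(Y)$ tends to zero, uniformly in $E$. By Eq.~(\ref{L2}) and approximation in $L^2$, it follows that
\begin{equation}
\int_J\big|\langle\Psi(\tau,E)\,\delta(Y)\rangle\big|\,dE\longrightarrow0
\label{cond}
\end{equation}
for every bounded measurable $\Psi$. We may thus condition on the global state $\tau$.

We evaluate $\delta(Y)$ on $\{\rho>0\}$, up to terms that vanish in measure with respect to the ensemble and $E$. Let $\gamma=\gamma_r(u,v)$ be the number (\ref{gamma}) for the state $\tau_{E_1}$. By Eq.~(\ref{one}), the first line of Eq.~(\ref{exact}) becomes the left side of Eq.~(\ref{sd1}) with $M_z$ replaced by $M_{E_1}^++\Delta\tau_{E_1}$, where $\Delta=s(z)-i\pi\rho$. This is a polynomial in $\Delta$ of degree at most two, in which $\Delta^2$ has coefficient $\gamma$. By Eqs.~(\ref{sd1}) and (\ref{jump}) it vanishes at $\Delta=0$ and at $\Delta=-2\pi i\rho$. It therefore equals
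\[
\gamma\,\big[s(z)^2+\pi^2\rho^2\big].
\]
As in the saddle-point calculation of Ref.~\cite{HW}, the law of $X$ survives only through the two boundary values of the mean resolvent, apart from the overall factor $\gamma$.

For $\beta=1$, the trace in the second line of Eq.~(\ref{exact}) is $\tr(vB^*Gu^*CG)$. In this case $\tau_{E_1}(u^*C)=\tau_{E_1}(C^*u)$, since all matrices are real. By Eqs.~(\ref{two}) and (\ref{sa}), that line becomes $\kappa\gamma s'(z)$.

It remains to differentiate $F$. Let $\zeta'=E_j+w/N$. The gradient of $m_j(w)$ in $X_r$ is $-N^{-1}\sum CG(\zeta')^2B$, which is a symmetric matrix if $\beta=1$. Hence $\partial F/\partial m_j(w)$ enters $\delta(Y)$ with the coefficient
\[
\frac2\beta\,N^{-3}\sum\tr\big(Bu\,G(\zeta)\,vC\,G(\zeta')^2\big).
\]
For $j\ne1$ this tends to zero by Lemma 3, applied to $g=g_j\circ g_1^{-1}$. For $j=1$ it is evaluated by Eq.~(\ref{two}). Altogether, $\delta(Y)-\gamma\Lambda\to0$ in measure on $\{\rho>0\}$, where
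\begin{equation}
\Lambda=\big[s(z)^2+\pi^2\rho^2+\kappa s'(z)\big]F+\frac2\beta\sum_w\frac{\partial F}{\partial m_1(w)}\,\partial_w\frac{s(z)-s(w)}{z-w}.
\label{loop}
\end{equation}

To pass to the limit, draw $E$ independently of the matrices from a probability density on $J$ that may depend on $N$ but is uniformly bounded. We call the countably many numbers $\rho(E_j)$, $\operatorname{Re}M^+_{E_j}(1)$ and $\gamma_r(u,v)$ at the energies $E_j$ the \emph{parameters}, with $\gamma_r=0$ where the density vanishes. Their laws are dominated by one finite measure, so the same is true of any limit law. The functions $m_j$ are tight for locally uniform convergence, by the weak-type bound. Take any joint limit in law. The limits of the $m_j$ are Herglotz functions whose representing measures are the limiting configurations (Lemma 2.1 of Ref.~\cite{BH}).

By Eqs.~(\ref{L2}) and (\ref{cond}), $\langle\Psi\gamma\Lambda\rangle=0$ in the limit, for every bounded continuous function $\Psi$ of the parameters that vanishes at $\rho=0$. Since $E_1\notin\Sigma$, some $\gamma_r(u,v)$ is nonzero almost surely on $\{\rho>0\}$. We may take $F$ to be a function of $m_1$ times a function of the other $m_j$. It follows that, on $\{\rho>0\}$,
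\begin{equation}
\langle\Lambda\rangle=0\quad\text{conditionally on the parameters and on all }m_j,\ j\ne1,
\label{condloop}
\end{equation}
for all smooth, compactly supported functions $F$ of finitely many values of $s$. One obtains this first for a countable dense family of $F,z,w$, and then for all by continuity.

These equations force all moments of $s(z)$ to be finite; compare Ref.~\cite{BMP}. Put $t=|s(z)|^2$ and $F=\overline{s(z)}^{\,2}f(t)$ with $f\ge0$. For a Herglotz function, $s'(z)$ and the last factor in Eq.~(\ref{loop}) at $w=z,\bar z$ are bounded by $c|s(z)|$. Hence, for the conditional average,
\[
\langle t^2f\rangle\le c\,\big\langle(1+t)^{3/2}f+t^2|f'|\big\rangle .
\]
Take $f=(1+t)^d\chi(t/R)$ with a smooth cutoff $\chi$, absorb the large values of $t$ in the first term into the left side, and let $R\to\infty$. This gives $\langle(1+t)^{d+2}\rangle\le c\langle(1+t)^{d+1}\rangle$. Induction from $d=-1$ proves the claim. By dominated convergence, Eq.~(\ref{condloop}) extends to all products $F=s(w_1)\cdots s(w_d)$, $d\ge0$.

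Theorem 1.5 of Bourgade and Huang \cite{BH} states the following for rational $\beta>0$. Let $s$ be a random Herglotz function whose representing measure is a configuration and whose values have moments of all orders. If $\langle\Lambda\rangle=0$ with $\pi\rho=1$ for all such products $F$ and all nonreal arguments, then the configuration is $\Sine(1/\pi)$. We apply this to $s(z/\pi\rho)/\pi\rho$. Given the parameters, and on $\{\rho>0\}$, the limit of $\Xi_{N,E_1}$ is therefore $\Sine(\rho)$, and it is independent of the limits at the other energies. The same holds for every $E_j$.

Where the density vanishes, the limit is empty. To see this, take one energy, uniformly distributed on an interval $J$ that avoids $\Sigma$. Let $\chi\ge0$ be continuous with compact support and integral one. Then $\langle\int_J\Xi_{N,E}(\chi)\,dE\rangle\to\langle\int_J\rho\,dE\rangle$. By the result just proved and Fatou's lemma, the set $\{\rho(E)>0\}$ already accounts for this whole limit. So $\Xi_{N,E}(\chi)\to0$ in mean on $\{\rho(E)=0\}$. The same then holds for every bounded density of $E$. Since the probability that $0<\rho(E)<\varepsilon$ is small uniformly in $N$, the limiting configuration is empty on $\{\rho=0\}$.

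We can now prove Theorem 1(ii). It is enough to consider real $\Phi$ and a compact interval $J$ that avoids $\Sigma$. Suppose that Eq.~(\ref{main}) fails. Along a subsequence, the difference in its integrand then has a fixed sign and modulus at least $\varepsilon$ on sets of length at least $\varepsilon$. Draw $E$ uniformly from these sets. The densities are uniformly bounded, so every limit of $\Xi_{N,E}$ is $\Sine(\rho)$ given $\rho$. The mean of $\Phi$ under $\Sine(\rho)$ is continuous in $\rho\ge0$. Hence the averaged difference tends to zero, which is a contradiction.

Composite polynomials remain to be considered. By Bergman's theorem \cite{Bergman}, the elements of $\F$ that commute with a nonconstant $P$ form a polynomial ring $\mathbb C[P_0]$. The generator $P_0$ is noncomposite, since any polynomial of which it is a function commutes with $P$. We may assume that it has no constant term. The ring is stable under taking adjoints, so $P_0^*$ equals $P_0$ times a phase. After multiplication by a constant, $P_0$ is self-adjoint, and then $P=q(P_0)$ with real $q$. This gives the form asserted for $\beta=2$. For $\beta=1$, reality of $P_0$ is a true restriction: it excludes $P=-(x_1x_2-x_2x_1)^2$.

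Let $\Sigma_0$ be the exceptional set of $P_0$, and let $J$ be a compact interval that avoids $q(\Sigma_0)$ and the critical values of $q$. The real solutions $g_j(E)$ of $q(y)=E$ are smooth and distinct on $J$, with nonzero derivatives. We apply the preceding argument to $P_0$ and these functions. The configurations of $P_0(X)$ at the energies $g_j(E)$ converge to conditionally independent sine processes. The levels of $H$ within $O(1/N)$ of $E$ are the numbers $q(\lambda)$, where $\lambda$ is a level of $P_0(X)$ within $O(1/N)$ of some $g_j(E)$, and
\[
N\big(q(\lambda)-E\big)=q'(g_j(E))\,N\big(\lambda-g_j(E)\big)+O(1/N).
\]
The sine process is invariant under reflection, so the $j$th branch contributes a sine process of density $\rho_0(g_j(E))/|q'(g_j(E))|$. The argument by contradiction given above completes the proof of Theorem 2.

For the Corollary, pass to a subsequence on which $\mu_N$ converges in law. Let $f_j$ be the $j$th term of the sum and $\bar f$ the claimed limit. With $\chi\ge0$ of integral one as before, put $\chi_R(y)=\chi(y/R)/R$. Then
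\[
\Big|\frac1N\sum_j(f_j-\bar f)\Big|\le\int\Big|\sum_j\chi_R\big(N(\lambda_j-E)\big)(f_j-\bar f)\Big|\,dE .
\]
By (A) the integral may be restricted to a bounded interval. The integrand is a function of $\Xi_{N,E}$ that is almost surely continuous at the limiting configuration. It is bounded by $c\,\Xi_{N,E}(\chi_R)$. By Theorem 1 this bound converges in law and its mean converges to the mean of the limit, so it is uniformly integrable. We may therefore replace $\Xi_{N,E}$ by $\Sine(\rho(E))$ in the averaged right side. The mean of the integrand is then at most $c\rho(E)$. It tends to zero as $R\to\infty$ because the sine process is ergodic \cite{ergodic}. This proves the Corollary.

In summary, for joint laws that satisfy (A), the local statistics of an irreducible polynomial Hamiltonian at most energies depend on the law only through the level density. The interaction between the matrices may be strong, nonconvex and not invariant. For scalar polynomials in complex matrices the only other possibility is that the Hamiltonian is a function of a simpler one, and then independent Wigner--Dyson sequences are superposed. The method gives no rate of convergence and no statement at a prescribed energy or at a spectral edge. We have not treated the symplectic class, nor the scattering and parametric correlations considered in Ref.~\cite{HW}.

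\end{document}
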